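\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ul}{\mathrm{ul}}

\begin{document}

\title[Time-delayed KdV-type systems: The inviscid case]{Global stabilization of KdV-type systems on the line with time-delay and indefinite damping: The inviscid case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider on the real line the equation
\[
u_t+Pu+uu_x+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0,
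\]
where $P$ is a real linear combination of odd-order derivatives, of order at least three, and $\lambda_0,\lambda$ are bounded. There is no viscous term. Suppose that $\lambda_0-|\lambda|\ge\gamma_0\one_E-\beta$, where $\gamma_0>0$, $E$ is a thick measurable set, and $\beta\ge0$ has sufficiently small integrals over unit intervals. We prove that, for every delay, all $L^2$ solutions decay exponentially, with constants that do not depend on the initial data. If $\beta$ is small only near infinity, there is a bounded absorbing set. When $\lambda_0\ge|\lambda|$ and $\lambda$ does not change sign, we obtain a necessary and sufficient condition for exponential stability. The proofs rest on a local trace estimate and a local observability estimate for the nonlinear equation, whose constants are independent of the size of the solution.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
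Long waves of small amplitude on shallow water are described by the Korteweg--de Vries (KdV) equation and, near the critical surface tension, by the fifth-order Kawahara equation. Both have the form $u_t+Pu+uu_x=0$, where
\begin{equation}\label{P}
P=\sum_{k=0}^{j}\alpha_k\partial_x^{2k+1},\qquad \alpha_k\in\R,\quad \alpha_j\neq0,\quad n:=2j+1\ge3 .
\end{equation}
The substitution $u(x,t)=c\,\tilde u(x/c,t)$ with $c^n=\alpha_j$ makes the leading coefficient equal to one, so we assume $\alpha_j=1$ throughout. We study the real-valued solutions of the closed-loop system
\begin{equation}\label{sys}
\begin{cases}
u_t+Pu+uu_x+\lambda_0(x)u(x,t)+\lambda(x)u(x,t-\tau)=0&\text{in }\R\times(0,\infty),\\
u(x,s)=u_0(x,s)&\text{in }\R\times[-\tau,0],
\end{cases}
\end{equation}
with $\tau>0$, $\lambda_0,\lambda\in L^\infty(\R)$ and $u_0\in C([-\tau,0];L^2(\R))$.

Capistrano--Filho, Gallego and Komornik \cite{CGK} studied such systems with an additional viscous term $(-1)^m\partial_x^{2m}u$. They allow the damping to be negative, or weaker than the delayed term, as long as the deficit is small in some $L^q(\R)$. The deficit is absorbed by the viscous dissipation through the Gagliardo--Nirenberg inequality. In their last section they propose a general framework that contains the KdV and Kawahara equations themselves. For these equations the absorption argument is not available, and the energy of a solution can increase.

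We show that dispersion and the quadratic nonlinearity together can take the place of viscosity, for data of any size. We also determine how sparse the damping may be.

\subsection{Review of the results in the literature}
The KdV equation with localized damping was stabilized on an interval in \cite{MVZ} and on the circle in \cite{LRZ}. The method is compactness--uniqueness, and the constants depend on a bound for the initial data. Observation from measurable sets on the circle is studied in \cite{NWX}.

The principle that the undelayed gain should dominate the delayed one goes back to Nicaise and Pignotti \cite{NP}. For the KdV and Kawahara equations on an interval with internal delay, local and semi-global results are given in \cite{V,CG}.

On the line, indefinite damping and delay have been treated in the presence of viscosity: see \cite{CCKR,GP} for the KdV--Burgers equation and its generalization, \cite{KP} for the delayed equation, and \cite{CGK} for higher orders.

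Without viscosity and without delay, exponential decay on the line was proved in \cite{CCFN,DN} for nonnegative dampings that are bounded below near infinity. The closest result is due to Wang and Zhou \cite{WZ}, for the KdV equation with $\lambda=0$ and $\lambda_0\ge0$. They showed that the linear equation decays exponentially if and only if the averages of $\lambda_0$ over all intervals of some fixed length have a positive lower bound. Under this condition they also proved the decay of small solutions of the nonlinear equation. For large data they require $\lambda_0$ to be bounded below outside a set of finite measure.

\subsection{Main results}
We write $\|\cdot\|_q$ for the norm of $L^q(\R)$, and we put
\[
\|b\|_{\ul}=\sup_{x\in\R}\int_x^{x+1}|b(y)|\,dy .
\]
For $L,\theta>0$, a measurable set $E\subset\R$ is called \emph{$(L,\theta)$-thick} if $|E\cap(x,x+L)|\ge\theta L$ for all $x$. Such a set need not contain any interval. The system \eqref{sys} has a unique global solution in the class described in Section \ref{s2}, and its energy is
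\[
\En(t)=\frac12\int_\R u^2(x,t)\,dx+\frac12\int_{t-\tau}^t\int_\R|\lambda(x)|u^2(x,s)\,dx\,ds .
\]

\begin{Theorem}\label{main}
Let $P$ be as in \eqref{P} and let $L,\theta,\gamma_0,K>0$. There exist $\varepsilon_0,\nu>0$, depending only on $P,L,\theta,\gamma_0,K$, with the following property. Let $\tau>0$, and let $\lambda_0,\lambda\in L^\infty(\R)$ satisfy $\|\lambda_0\|_{\ul}+\|\lambda\|_{\ul}\le K$ and
\begin{equation}\label{hyp}
\lambda_0-|\lambda|\ge\gamma_0\one_E-\beta\quad\text{a.e. in }\R,
\end{equation}
where $E$ is $(L,\theta)$-thick and $\beta\ge0$.
\begin{enumerate}
\item[(i)] If $\|\beta\|_{\ul}\le\varepsilon_0$, then every solution of \eqref{sys} satisfies
\[
\En(t)\le4\,e^{-\nu t/(1+\tau)}\,\En(0),\qquad t\ge0 .
\]
\item[(ii)] If $\limsup_{|x|\to\infty}\int_x^{x+1}\beta<\varepsilon_0$, then there is a constant $R$, independent of $u_0$, such that
\[
\En(t)\le4\,e^{-\nu t/(1+\tau)}\,\En(0)+R,\qquad t\ge0 .
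\]
\end{enumerate}
\end{Theorem}

Part (ii) applies to every $\beta\in L^q(\R)$, $1\le q<\infty$, however large. Thus, under a thick damping, no localized anti-damping and no localized delayed gain can produce an unbounded solution.

In the dissipative case we obtain a characterization.

\begin{Theorem}\label{iff}
Let $\tau>0$ and $\lambda_0,\lambda\in L^\infty(\R)$. Assume that $\lambda_0\ge|\lambda|$ a.e., and that $\lambda\ge0$ a.e. or $\lambda\le0$ a.e. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are $C,\nu>0$ such that $\En(t)\le Ce^{-\nu t}\En(0)$ for all solutions of \eqref{sys}.
\item[(b)] Such an estimate holds for all solutions with $\En(0)$ sufficiently small.
\item[(c)] For some $L>0$, $\ \inf_{x\in\R}\int_x^{x+L}(\lambda_0-|\lambda|)\,dy>0$.
\end{enumerate}
\end{Theorem}

Both theorems come from local estimates for the equation
\begin{equation}\label{forced}
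u_t+Pu+uu_x=f .
\end{equation}
For $z_0=(x_0,t_0)$ and $r>0$, let
\[
Q_r(z_0)=(x_0-r,x_0+r)\times(t_0-r^n,t_0+r^n),\qquad Q_r=Q_r(0).
\]
For a rectangle $Q=I\times J$ we write $\|f\|_{Y(Q)}=\|f\|_{L^2(J;L^1(I))}$.

\begin{Theorem}\label{local}
Assume that $|\alpha_k|\le\alpha$ for all $k$. Let $u,f$ be smooth real functions on $\overline{Q_3}$ that satisfy \eqref{forced}. Then
\begin{equation}\label{U}
\sup_{|x|\le1}\int_{-1}^1u^2(x,t)\,dt\le C\Big(\|u\|_{L^2(Q_3)}^2+\|f\|_{Y(Q_3)}^2\Big),
\end{equation}
with $C=C(n,\alpha)$. Moreover, if $\delta,\theta>0$ and $E\subset(-1,1)$ is measurable with $|E|\ge\theta$, then
\begin{equation}\label{L}
\|u\|_{L^2(Q_1)}^2\le\delta\|u\|_{L^2(Q_3)}^2+C'\Big(\|\one_E(x)u\|_{L^2(Q_3)}^2+\|f\|_{Y(Q_3)}^2\Big),
\end{equation}
with $C'=C'(n,\alpha,\delta,\theta)$.
\end{Theorem}

No boundary condition and no bound on $u$ is assumed. Although the equation is nonlinear, both inequalities are homogeneous in $(u,f)$.

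\subsection{Comments and article's structure}
\begin{itemize}
\item[1.] Since $\|\beta\|_{\ul}\le\|\beta\|_q$, Theorem \ref{main}(i) with $E=\R$ is the inviscid counterpart, for the nonlinearity $uu_x$, of the $L^2$ decay theorems in \cite{CCKR,KP,CGK}. The factor $(e^\tau+1)/2$ that multiplies $|\lambda|$ in \cite{CGK} is not needed. On the other hand, our constants $\varepsilon_0$ and $\nu$ are not explicit.
\item[2.] For $P=\partial_x^3$ and $\lambda=0$, Theorem \ref{iff} extends the linear criterion of \cite{WZ} to the nonlinear equation with arbitrary data, and the rate is the same for all data.
\item[3.] We first prove Theorem \ref{local} for solutions of bounded size, by reading \eqref{forced} as an evolution in $x$ and using compactness--uniqueness. For $n=3$ this needs a local form of the Miura transform; its combination with Kato's smoothing identity is inspired by Buckmaster and Koch \cite{BK}.
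\item[4.] To remove the bound on the size, we test the equation against a step function, which produces the positive quantity $u^2$. Mu\~noz and Ponce \cite{MP} used this identity to prove local decay. Here the width of the step is chosen by the solution itself, through a critical radius similar to that of Shen \cite{Sh}. On the scale of this radius every solution has bounded size.
\end{itemize}

Section \ref{s2} deals with well-posedness. Sections \ref{s3} and \ref{s4} contain the proof of Theorem \ref{local}. Theorems \ref{main} and \ref{iff} are proved in Section \ref{s5}, and Section \ref{s6} discusses the hypotheses.

\section{Well-posedness theory}\label{s2}

We use the method of \cite{B,KPV2}, and include the bilinear estimate because $P$ is general. Define the odd real polynomial $p$ by $Pe^{i\xi x}=ip(\xi)e^{i\xi x}$. Let $\Xc^b$ be the space with norm $\|\langle\omega+p(\xi)\rangle^b\tilde u\|_{L^2(\R^2)}$, where $\tilde u(\xi,\omega)$ is the space-time Fourier transform and $\langle y\rangle=(1+y^2)^{1/2}$. By a \emph{solution} we mean a distributional solution that agrees, on each bounded time interval where the equation is posed, with an element of $\Xc^{5/8}\subset C(\R;L^2(\R))$.

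\begin{Lemma}\label{bil}
We have $\|\partial_x(uv)\|_{\Xc^{-1/4}}\le C\|u\|_{\Xc^{5/8}}\|v\|_{\Xc^{5/8}}$.
\end{Lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to bound $\xi^2\langle\omega+p(\xi)\rangle^{-1/2}J$ uniformly, where
\[
J=\int_\R\langle\omega+g(\eta)\rangle^{-5/4}d\eta,\qquad g(\eta)=p(\xi/2+\eta)+p(\xi/2-\eta).
\]
If $|g''|\ge M$ on an interval, the integral of $\langle\omega+g\rangle^{-3/4}$ over it is at most $CM^{-1/2}$. Here $g''(\eta)=\int_{\eta-\xi/2}^{\eta+\xi/2}p'''$. For $\xi$ in a bounded set, $|g''|\ge c|\xi|$ outside a bounded interval, so $J\le C+C|\xi|^{-1/2}$, which is enough.

For large $|\xi|$ we have $|g''|\ge c|\xi|^{n-2}$ everywhere, and $|p(\xi)-g(0)|\ge3c_1|\xi|^n$ with some $c_1>0$. Thus $J\le C|\xi|^{1-n/2}$, which is enough if $|\omega+p(\xi)|\ge c_1|\xi|^n$. Otherwise $|\omega+g(0)|\ge2c_1|\xi|^n$. On the set where $|\omega+g(\eta)|\le c_1|\xi|^n$ we then have $|\eta|\ge c|\xi|$, hence $|g'|\ge c|\xi|^{n-1}$, and this set contributes at most $C|\xi|^{1-n}$ to $J$. Its complement contributes at most $C|\xi|^{-n/2}|\xi|^{1-n/2}$. So $J\le C|\xi|^{1-n}\le C\xi^{-2}$.
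\end{proof}

\begin{Proposition}\label{wp}
For $u(0)\in L^2(\R)$ and $f\in L^2(\R^2)$, equation \eqref{forced} has a unique solution on $\R^2$, and
\begin{equation}\label{en}
\frac12\frac{d}{dt}\|u(t)\|_2^2=\int_\R fu\,dx .
\end{equation}
There are smooth solutions $(u_k,f_k)$ with $f_k\to f$ in $L^2(\R^2)$ and $u_k\to u$ in $C([-T,T];L^2(\R))$ for every $T$. For every $u_0\in C([-\tau,0];L^2(\R))$, the system \eqref{sys} has a unique global solution.
\end{Proposition}

\begin{proof}
On a time interval of length $T\le1$ the Duhamel operator maps $\Xc^{-1/4}$ to $\Xc^{5/8}$ with norm $O(T^{1/8})$, and $L^2(\R^2)\subset\Xc^{-1/4}$. By Lemma \ref{bil} and the contraction principle, the equation $u_t+Pu+uu_x+Vu=f$ with $V\in L^\infty(\R)$ is locally well posed. The existence time depends only on the norms of $u(0)$, $f$ and $V$, and the solution is a locally Lipschitz function of $(u(0),f)$.

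When $V=0$, the inequality $\langle\xi_1+\xi_2\rangle^s\le C_s(\langle\xi_1\rangle^s+\langle\xi_2\rangle^s)$ shows that $H^s$ regularity persists for $s\ge0$. Hence data in $C_c^\infty$ give smooth solutions, and \eqref{en} follows by density. Applied with the source $f-Vu$, it shows by Gronwall's lemma that all solutions are global. Finally, \eqref{sys} is solved successively on $[0,\tau],[\tau,2\tau],\dots$, where the delayed term is a known source.
\end{proof}

\section{Local estimates: Solutions of bounded size}\label{s3}

In this section and the next, $(u,f)$ is a solution of \eqref{forced} that is smooth on the closure of the cube under consideration. All constants may depend on $n$ and $\alpha$. We set
\[
N(Q)^2=\|u\|_{L^2(Q)}^2+\|f\|_{Y(Q)}^2,\qquad N_E(Q)^2=\|\one_Eu\|_{L^2(Q)}^2+\|f\|_{Y(Q)}^2 .
\]
For $z_0=(x_0,t_0)$ and $r>0$, the functions
\begin{equation}\label{scal}
r^{n-1}u(x_0+rx,t_0+r^nt),\qquad r^{2n-1}f(x_0+rx,t_0+r^nt)
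\end{equation}
solve \eqref{forced} with the coefficients $\alpha_kr^{n-2k-1}$, which are still bounded by $\alpha$ if $r\le1$. The value of $N(Q_1)^2$ for the rescaled pair is
\[
m(z_0,r):=r^{n-3}\|u\|_{L^2(Q_r(z_0))}^2+r^{3n-4}\|f\|_{Y(Q_r(z_0))}^2 .
\]
Since $n\ge3$, we have
\begin{equation}\label{mono}
m(z',r')\le m(z,r)\quad\text{whenever}\quad Q_{r'}(z')\subset Q_r(z).
\end{equation}
We shall often use the weak form of the equation,
\begin{equation}\label{weak}
\iint\Big(\frac12u^2\Phi_x+u(\Phi_t+P\Phi)+f\Phi\Big)dx\,dt=0 ,
\end{equation}
for compactly supported $\Phi$ that are Lipschitz in $t$ and smooth in $x$. The aim of this section is the following result.

\begin{Proposition}\label{bdd}
Let $\Lambda,\delta,\theta>0$, and assume that $N(Q_2)\le\Lambda$.
\begin{enumerate}
\item[(a)] We have $\sup_{|x|\le1}\int_{-1}^1u^2(x,t)\,dt\le C(\Lambda)N(Q_2)^2$.
\item[(b)] If $E\subset(-1,1)$, $|E|\ge\theta$ and $N(Q_1)\ge\delta N(Q_2)$, then $N_E(Q_2)\ge cN(Q_2)$, where $c=c(\Lambda,\delta,\theta)>0$.
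\end{enumerate}
\end{Proposition}

\subsection{Linear system}
We regard $v(x)=v(x,\cdot)$ as a function of time. Unless a space variable is indicated, $H^s$ means $H^s(\R_t)$, and $\hat v(x,\omega)$ is the Fourier transform in $t$.

Since $n$ is odd, the equation $\mu^n=-i\omega$ has, for real $\omega\ne0$, exactly one imaginary root $\mu_0(\omega)$. The other roots satisfy $|\operatorname{Re}\mu|\ge c|\omega|^{1/n}$. Let $W(x)$ be the Fourier multiplier $e^{\mu_0(\omega)x}$. It is a unitary group on every $H^s$.

\begin{Lemma}\label{side}
Let $I'\Subset I$ be bounded open intervals and $s\in\R$. Let $v,g_0,\dots,g_{n-2}\in L^1(I\times\R)$ satisfy
\begin{equation}\label{lin}
v_t+\partial_x^nv=\sum_{k=0}^{n-2}\partial_x^kg_k .
\end{equation}
Then there is a tempered distribution $\varphi$, with $\hat\varphi=0$ on $(-1,1)$, such that for $x\in I'$ and $l=0,1$,
\begin{equation}\label{S}
\big\|\partial_x^l\big(v(x)-W(x)\varphi\big)\big\|_{H^{s-l/n}}\le C\int_I\Big(\|v(y)\|_{L^2}+\sum_{k=0}^{n-2}\|g_k(y)\|_{H^{s-(n-1-k)/n}}\Big)dy .
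\end{equation}
If $n=3$ and $s=7/18$, one may add a function $G\in(L^1\cap L^{6/5})(I\times\R)$ to the right side of \eqref{lin}, at the cost of adding $C\|G\|_{L^{6/5}}$ to the right side of \eqref{S}.
\end{Lemma}

\begin{proof}
For each $\omega$ we have $(\partial_x^n+i\omega)\hat v=\sum\partial_x^k\hat g_k$ in $I$. First let $|\omega|\ge1$. For each root $\mu$, put $e_\mu=e^{\mu x}\one_{x>0}$ if $\operatorname{Re}\mu\le0$, and $e_\mu=-e^{\mu x}\one_{x<0}$ otherwise. Then $\Gamma=\frac1n\sum_\mu\mu^{1-n}e_\mu$ is a fundamental solution of $\partial_x^n+i\omega$, and $\Gamma^{(k)}=\frac1n\sum_\mu\mu^{k+1-n}e_\mu$ for $k\le n-1$. The function $v_1=\sum_k\Gamma^{(k)}*(\one_I\hat g_k)$ is of class $C^1$, and
\[
|\partial_x^lv_1|\le\sum_k|\omega|^{(k+l+1-n)/n}\|\hat g_k(\cdot,\omega)\|_{L^1(I)},\qquad l=0,1 .
\]
In $I$, the difference $v_2=\hat v-v_1$ has the form $\sum_\mu c_\mu e^{\mu x}$. In particular $\hat v$ has a representative of class $C^1$ in $x$, which gives a meaning to $v(x)$ for every $x$. We have
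\[
c_\mu=\frac1n\,e^{-\mu x}\sum_{k=0}^{n-1}\mu^{-k}\partial_x^kv_2(x).
\]
Integrate this identity against a fixed bump function and integrate by parts. We place the bump in $I\setminus\overline{I'}$, on the side where $|e^{\mu x}|$ is larger. This gives $|c_{\mu_0}|\le C\|v_2\|_{L^1(I)}$, and
\[
|c_\mu e^{\mu x}|\le Ce^{-c|\omega|^{1/n}}\|v_2\|_{L^1(I)}\quad\text{for }x\in I',\ \mu\ne\mu_0 .
\]
We set $\hat\varphi(\omega)=c_{\mu_0}$. For $|\omega|<1$ we apply the same bounds to the operator $\partial_x^n+i$, adding $i(1-\omega)\hat v$ to $\hat g_0$. They give $|\partial_x^l\hat v|\le C(\|\hat v\|_{L^1(I)}+\sum\|\hat g_k\|_{L^1(I)})$ in $I'$. Now \eqref{S} follows from Minkowski's inequality.

For the last assertion, extend $G$ by zero. Sobolev's embedding $L^{6/5}(\R)\subset\dot H^{-1/3}(\R)$ and Minkowski's inequality give
\begin{equation}\label{sob}
\big\||\omega|^{-1/3}\|\hat G(\cdot,\omega)\|_{L^{6/5}_x}\big\|_{L^2_\omega}\le C\|G\|_{L^{6/5}} .
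\end{equation}
This controls the effect of $G$ on the low frequencies and on the exponentially small terms. It remains to show that
\[
\big\||\omega|^{-5/18}(e_\mu*\hat G)(x,\omega)\big\|_{L^2(|\omega|\ge1)}\le C\|G\|_{L^{6/5}} .
\]
For $\mu\ne\mu_0$ this follows from \eqref{sob}, because $\|e_\mu\|_6\le C|\omega|^{-1/18}$. For $\mu_0=i\xi$, where $\omega=\xi^3$, the square of the left side is at most $3\int|\xi|^{1/3}|\tilde F(\xi,\xi^3)|^2d\xi$ with $F(y,t)=\one_{y<x}G(y,t)$. This is bounded by $C\|F\|_{L^{6/5}}^2$, by the dual of the Strichartz estimate
\[
\big\||\partial_x|^{1/6}e^{-t\partial_x^3}\phi\big\|_{L^6(\R^2)}\le C\|\phi\|_2
\]
of Kenig, Ponce and Vega \cite{KPV1}.
\end{proof}

Note that $\|\partial_xW(x)\varphi\|_{H^s}$ is comparable to $\|\varphi\|_{H^{s+1/n}}$. We shall also use the classical product rule
\begin{equation}\label{prod}
H^a\cdot H^b\subset H^{a+b-1/2},\qquad 0<a,b<\tfrac12 .
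\end{equation}

\subsection{Nonlinear estimates}
We first show that a solution of bounded size is small on small scales.

\begin{Lemma}\label{small}
Given $\Lambda,\eta>0$, there is $\rho\in(0,1)$ such that $r\le1$ and $m(z,r)\le\Lambda^2$ imply $m(z,\rho r)\le\eta^2$.
\end{Lemma}

\begin{proof}
By scaling, let $z=0$ and $r=1$. The term containing $f$ gains a positive power of $\rho$, and so does the term containing $u$ if $n\ge5$. Let $n=3$. Take $\zeta\in C_c^\infty(Q_1)$ equal to $1$ on $Q_{1/2}$, and use \eqref{weak} with $\Phi=x\,\zeta(x/R,t/R^3)$, $R\le1$. On $Q_{R/2}$ we have $\Phi_x=1$ and $\Phi_t+\Phi_{xxx}=0$. Everywhere, $|\Phi_x|\le C$ and $|\Phi_t+\Phi_{xxx}|\le CR^{-2}$. Since $|Q_R|=4R^4$, we obtain
\[
\|u\|_{L^2(Q_{R/2})}^2\le C\big(\nu_R^2+\nu_R+R^2\Lambda\big),\qquad \nu_R=\|u\|_{L^2(Q_R\setminus Q_{R/2})} .
\]
Among the radii $R=2^{-k}$, $k_0\le k<2k_0$, there is one with $\nu_R^2\le\Lambda^2/k_0$. Take $k_0$ large and $\rho=2^{-2k_0}$.
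\end{proof}

For $n=3$, Lemma \ref{side} does not gain enough regularity to treat $u^2$ as an arbitrary integrable function. We therefore pass locally to the modified KdV equation.

\begin{Lemma}\label{miura}
Let $n=3$, $\Lambda>0$ and $z\in Q_2$. There are a cube $Q\subset Q_2$ centered at $z$ and a constant $C$, depending only on $z,\Lambda,\alpha$, with the following property. If $N(Q_2)\le\Lambda$, there are smooth functions $w,h$ on $Q$ such that
\begin{equation}\label{mk}
u=-6(w_x+w^2),\qquad w_t+Pw=6w^2w_x+h,
\end{equation}
\begin{equation}\label{mb}
\|w\|_{L^\infty_tL^2_x(Q)}+\|w_x\|_{L^2(Q)}+\|w\|_{L^6(Q)}+\|h\|_{L^2(Q)}\le CN(Q_2).
\end{equation}
\end{Lemma}

\begin{proof}
Let $U$ be a primitive of $u$ in $x$. For $z=(x,t)$ define
\[
o(z,r)=r^{1/2}\min_{c\in\R}\|U(\cdot,t)-c\|_{L^2(x-r,x+r)} .
\]
This quantity is invariant under \eqref{scal}.

\smallskip
\noindent\textbf{Step 1: Construction when $o$ is small.} Suppose that $o((0,t),1)\le\epsilon$ for $|t|\le1$, where $\epsilon$ is a small absolute constant. In this step the norms are taken in $x\in I=(-1,1)$ at a fixed time. Fix $0\le\vartheta\in C_c^\infty(I)$ with integral one, and let $\Jc g$ be the primitive of $g$ with $\int\vartheta\Jc g=0$. Then $\|\Jc g\|_\infty\le\|g\|_1$ and $\|\Jc u\|_2\le C\epsilon$. By the inverse function theorem in $L^2(I)$, the equation
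\[
w+\Jc(w^2)=-\tfrac16\Jc u
\]
has a solution with $\|w\|_2\le\|\Jc u\|_2\le1/8$, which depends smoothly on $t$. The equation itself shows that $w$ is smooth in $(x,t)$, that $u=-6(w_x+w^2)$, and that $\int\vartheta w=0$. It also gives $\|w\|_\infty\le C\|u\|_2$, and hence
\[
\|w^2\|_2+\|w_x\|_2\le C\|u\|_2 .
\]
Define $h$ by \eqref{mk}. Miura's identity reads $h_x+2wh=-f/6$. Since $\int\vartheta w_t=0$,
\[
\Big|\int\vartheta h\Big|=\Big|\int\big(2\vartheta'w^3-wP\vartheta\big)\Big|\le C\|u\|_2 .
\]
From $h=\int\vartheta h-\Jc(f/6+2wh)$ and $2\|w\|_1\le1/2$ we get $\|h\|_\infty\le C(\|u\|_2+\|f\|_1)$. For $0\le\zeta\in C_c^\infty(Q_1)$ equal to $1$ on $Q_{1/2}$,
\[
\frac d{dt}\int\zeta w^2=\int(\zeta_t+P\zeta)w^2-3\int\zeta_x(w_x^2+w^4)+2\int\zeta wh\le C\big(\|u\|_2^2+\|f\|_1^2\big).
\]
Thus $\|w\|_{L^\infty_tL^2_x(Q_{1/2})}^2\le Cm(0,1)$. Together with the inequality $\|w\|_{L^6_x}^6\le C\|w\|_{L^2_x}^4\|w\|_{H^1_x}^2$ on $(-\frac12,\frac12)$, this proves \eqref{mb} on $Q_{1/2}$, with right side $Cm(0,1)^{1/2}$. As $-6(w+\int_0^xw^2)$ is a primitive of $u$, we also obtain
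\begin{equation}\label{impr}
o(0,\tfrac12)\le Cm(0,1)^{1/2}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: Induction on the scale.} Suppose now that $m(0,1)\le\eta^2$, with $\eta$ small. For dyadic $r\le1/8$ we claim that
\begin{equation}\label{ind}
o(z,r)\le\epsilon\quad\text{for all }z\in\overline{Q_{1-4r}} .
\end{equation}
This holds for very small $r$, because $u$ is bounded. Assume it for some $r\le1/16$. For $z'\in\overline{Q_{1-5r}}$, Step 1 applies after rescaling $Q_r(z')$. By \eqref{impr} and \eqref{mono}, $o(z',r/2)\le C\eta$. If $z=(x,t)\in\overline{Q_{1-8r}}$, we use this at the points $z'=(x+kr/2,t)$, $|k|\le3$. The corresponding seven intervals cover $(x-2r,x+2r)$, and consecutive ones overlap by half. Comparing the minimizing constants on the overlaps gives $o(z,2r)\le C\eta\le\epsilon$, if $\eta=\eta(\alpha)$ is small. This proves \eqref{ind}. In particular, Step 1 applies to $Q_{1/8}$.

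Finally, given $z\in Q_2$, Lemma \ref{small} provides $r=r(z,\Lambda,\alpha)\le1$ with $Q_r(z)\subset Q_2$ and $m(z,r)\le\eta^2$. Since also $m(z,r)\le N(Q_2)^2$, the lemma holds with $Q=Q_{r/16}(z)$.
\end{proof}

\begin{Lemma}\label{transport}
Let $\sigma=1/(6n)$, $\chi\in C_c^\infty(-2^n,2^n)$, and let $I\Subset(-2,2)$ be an interval. If $N:=N(Q_2)\le\Lambda$, then
\begin{equation}\label{R}
\big\|\chi u(x)-W(x-y)\big(\chi u(y)\big)\big\|_{H^\sigma}\le C(\Lambda,\chi,I)\,N\quad\text{for all }x,y\in I .
\end{equation}
\end{Lemma}

\begin{proof}
The function $v=\chi u$ satisfies
\begin{equation}\label{cut}
v_t+\partial_x^nv=\chi f+\chi'u-\tfrac12\partial_x(\chi u^2)-\sum_{k<j}\alpha_k\partial_x^{2k+1}(\chi u).
\end{equation}
Let $n\ge5$. Then $\sigma-(n-2)/n<-1/2$, so $L^1(\R)\subset H^{\sigma-(n-2)/n}$. The right side of \eqref{S} with $s=\sigma$ is therefore at most $C(N+N^2)$. Using \eqref{S} at $x$ and at $y$ gives \eqref{R}.

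Let $n=3$. The estimate \eqref{R} can be added over a partition of $\chi$ and, by the group property, over a subdivision of $[x,y]$. By compactness we may thus assume that $\overline I\times\operatorname{supp}\chi$ lies in one of the cubes of Lemma \ref{miura}. Apply Lemma \ref{side} to $\chi w$, with
\[
G=6\chi w^2w_x,\qquad g_0=\chi'w+\chi h-\alpha_0\chi w_x,\qquad g_1=0 .
\]
Since $\|G\|_{L^{6/5}}\le C\|w\|_{L^6}^2\|w_x\|_{L^2}$, we find for $x\in I$
\begin{equation}\label{ws}
\|\chi w(x)-W(x)\varphi\|_{H^{7/18}}+\|\chi w_x(x)-\partial_xW(x)\varphi\|_{H^{1/18}}\le CN .
\end{equation}
Averaging the second bound in $x$ and using \eqref{mb}, we get $\|\varphi\|_{H^{1/3}}\le CN$. The first bound then gives $\|\chi w(x)\|_{H^{1/3}}\le CN$. This is true for every cutoff, so \eqref{prod} yields $\|\chi w^2(x)\|_{H^{1/6}}\le CN^2$. Hence $\chi u(x)$ differs from $-6\,\partial_xW(x)\varphi$ by at most $CN$ in $H^{1/18}$, and \eqref{R} follows.
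\end{proof}

\subsection{Nonlinear system}
We use the following case of the unique continuation theorem of Saut and Scheurer \cite{SS}. \emph{Let $n\ge3$ be odd, and let $v$ be a smooth solution of $v_t+\partial_x^nv+\sum_{k<n}a_k(x,t)\partial_x^kv=0$ in an open rectangle $I\times J$, with smooth coefficients. If $v=0$ in $I_0\times J$ for some nonempty open interval $I_0\subset I$, then $v=0$ in $I\times J$.}

On a rectangle $I\times J$, we write $v\in\Hc^s$ if $\chi v\in L^\infty_{\rm loc}(I;H^s)$ for every $\chi\in C_c^\infty(J)$.

\begin{proof}[Proof of Proposition \ref{bdd}]
Part (a) follows from \eqref{R} by taking $L^2$ norms and averaging in $y$.

Suppose that (b) fails. Then there are solutions $(u_k,f_k)$, with operators $P_k$ and sets $E_k$, that satisfy the hypotheses, such that $N_k:=N(Q_2)>0$ and $N_{E_k}(Q_2)/N_k\to0$. Put $v_k=u_k/N_k$. Then $\liminf\|v_k\|_{L^2(Q_1)}\ge\delta$, and there are points $y_k\in E_k$ with $\|v_k(y_k)\|_{L^2(-2^n,2^n)}\to0$. We may assume that $P_k\to P$ and $N_k\to N_\infty\in[0,\Lambda]$.

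\smallskip
\noindent\textbf{Step 1: Compactness.} Fix $\chi$ and $I\supset[-1,1]$ as in Lemma \ref{transport}, and let $\Pi_\Omega$ be the projection onto the time frequencies $|\omega|\le\Omega$. By \eqref{R} with $y=y_k$, the sequence $\chi v_k$ is bounded in $L^\infty(I;L^2)$, and
\[
\limsup_{k\to\infty}\|(1-\Pi_\Omega)\chi v_k\|_{L^2(I\times\R)}\le C\Omega^{-\sigma}.
\]
By \eqref{cut} and Lemma \ref{side} with $s=-1$, the sequence $\partial_x(\chi v_k)$ is bounded in $L^\infty(I;H^{-2})$. So $\Pi_\Omega\chi v_k$ is bounded in $H^1(I\times\R)$ for each $\Omega$. By Rellich's theorem, a subsequence of $v_k$ converges in $L^2_{\rm loc}(Q_2)$ to some $v\in\Hc^0$, and
\begin{equation}\label{lim}
v_t+Pv+\tfrac12N_\infty(v^2)_x=0,\qquad\|v\|_{L^2(Q_1)}\ge\delta .
\end{equation}
From now on we work in $(-2,2)\times J$, where $J=(-2,2)$. The function $e(x)=\int_Jv^2dt$ satisfies $\int_{E_k}e\to0$. By Chebyshev's inequality, $e\le\epsilon$ on a subset of $(-1,1)$ of measure at least $\theta$, for every $\epsilon>0$. Hence $Z=\{x\in(-1,1):e(x)=0\}$ has measure at least $\theta$.

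\smallskip
\noindent\textbf{Step 2: If $n=3$, then $v\in\Hc^{1/4}$.} Let $I'\times J'$ be a rectangle inside one of the cubes of Lemma \ref{miura}, which do not depend on $k$. Suppose that $v(y)\in H^{1/4}_{\rm loc}(J')$ for all $y$ in a subset of $I'$ of positive measure. We show that $v\in\Hc^{1/4}$ on $I'\times J'$. This suffices: a compact horizontal segment is covered by a finite chain of overlapping rectangles with a common $J'$, and we can start from one that meets $Z$ in positive measure.

By \eqref{mk}, \eqref{mb} and the Aubin--Lions lemma, a subsequence of $w_k/N_k$ converges in $L^3$ to some $w\in L^\infty_tL^2_x\cap L^2_tH^1_x$, and
\[
v=-6(w_x+N_\infty w^2),\qquad w_t+Pw=2N_\infty^2(w^3)_x+h,\qquad h\in L^2 .
\]
Let $(A_s)$ be the following statement: $w^2\in\Hc^s$ and, for every cutoff $\chi$ and on every compact subinterval of $I'$, there is $\varphi$ as in Lemma \ref{side} such that $\partial_x^l(\chi w-W(x)\varphi)$ is bounded in $H^{s+(1-l)/3}$ for $l=0,1$. The argument around \eqref{ws} proves $(A_{1/18})$. We make two observations.

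First, suppose that $(A_s)$ holds with $s\le1/4$. At a suitable point $y$ we have $\chi w_x(y)=-\chi v(y)/6-N_\infty\chi w^2(y)\in H^s$. Hence $\varphi\in H^{s+1/3}$, and therefore $w\in\Hc^{s+1/3}$ and $v\in\Hc^s$.

Second, suppose that $w\in\Hc^{s+1/3}$ with $0<s\le1/12$. By \eqref{prod}, $w^2,w^3\in\Hc^{3s}$. Lemma \ref{side}, with $g_1=2N_\infty^2\chi w^3$ and $g_0\in L^2$, then gives $(A_{3s})$.

Thus $(A_{1/18})$ implies $(A_{1/6})$, hence $(A_{1/12})$, hence $(A_{1/4})$, and so $v\in\Hc^{1/4}$.

\smallskip
\noindent\textbf{Step 3: $v$ is smooth.} Suppose that $v\in\Hc^s$, where $s\ge0$ if $n\ge5$, and $s\ge1/4$ if $n=3$. In the first case $v^2\in\Hc^{s'}$ for every $s'<s-1/2$, because $\langle\omega\rangle^s\widehat{(\chi v)^2}$ is bounded. In the second case $v^2\in\Hc^{s-1/4}$, by \eqref{prod} or by the algebra property. In both cases $v^2\in\Hc^{s+\sigma-(n-2)/n}$. Apply Lemma \ref{side} to $\chi v$ with the index $s+\sigma$. Evaluating at a point of $Z$ shows that $\varphi\in H^{s+\sigma}$. Hence $v\in\Hc^{s+\sigma}$ and $v_x\in\Hc^{s+\sigma-1/n}$. By induction $v,v_x\in\Hc^s$ for all $s$. Reading \eqref{lim} as a differential equation in $x$, we conclude that $v$ is smooth.

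\smallskip
\noindent\textbf{Step 4: Uniqueness.} Let $x_0$ be a density point of $Z$. All derivatives of $v$ vanish on $\{x_0\}\times J$. So $v\one_{x>x_0}$ and $v\one_{x<x_0}$ are smooth solutions of the linear equation $\tilde v_t+P\tilde v+N_\infty v\tilde v_x=0$. Both vanish by the theorem of Saut and Scheurer. This contradicts \eqref{lim}.
\end{proof}

\section{Local estimates: Solutions of arbitrary size}\label{s4}

We now prove Theorem \ref{local}. Throughout this section $N=N(Q_3)$.

\subsection{The critical radius}
Let $\Lambda\ge1$ be a constant, to be fixed in Proposition \ref{harnack}. For $z\in\overline{Q_2}$ define
\[
\ell(z)=\sup\{r\in(0,\tfrac14]:\ m(z,r)\le\Lambda^2\}>0 .
\]
Then $m(z,r)\le\Lambda^2$ for $r\le\ell(z)$, and $m(z,\ell(z))=\Lambda^2$ if $\ell(z)<1/4$. The cubes $Q_r(z)$ are the balls of the metric $d(z,z')=\max(|x-x'|,|t-t'|^{1/n})$, so \eqref{mono} gives
\begin{equation}\label{lip}
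|\ell(z)-\ell(z')|\le d(z,z').
\end{equation}
The next result says that, for a large solution, every vertical line carries about the same amount of energy, provided that the energy is measured on the scale $\ell$.

\begin{Proposition}\label{harnack}
There are $\Lambda\ge1$ and $C$, depending only on $n,\alpha$, with the following property. For each $x_0\in[-1,1]$ there are finitely many points $z_i=(x_0,t_i)$ and weights $\chi_i\in(0,1]$ such that, with $\ell_i=\ell(z_i)$, the cubes $Q_{3\ell_i}(z_i)$ are disjoint and contained in $Q_2$, and $m(z_i,\ell_i)=\Lambda^2$. Moreover, the sums
\[
\Sigma=\sum_i\chi_i\ell_i^{2-n},\qquad\Sigma'=\sum_i\chi_i\ell_i^{2-n}m(z_i,3\ell_i)
\]
satisfy
\begin{align}
\Sigma\le\Sigma'&\le C(1+N^2),\label{h1}\\
\int_{-1}^1u^2(x_0,t)\,dt&\le C(1+\Sigma),\label{h2}\\
\|u\|_{L^2(Q_1)}^2&\le C(1+N+\Sigma).\label{h3}
\end{align}
\end{Proposition}

\begin{proof}
In Steps 1--3 the constants do not depend on $\Lambda$. Put $\kappa=\frac12\,3^{-n}$ and $\chi(t)=(1-|t|/2)_+$. For $|t|\le2$ define
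\[
a(t)=\ell(x_0,t)^n,\qquad A(t)=\min_{|s|\le2}\big(a(s)+\kappa|t-s|\big),\qquad\varrho(t)=A(t)^{1/n}.
\]
The function $A$ is positive and $\kappa$-Lipschitz, and $\varrho(t)\le\ell(x_0,t)\le1/4$. Let $\mu=2-2/n$ and
\[
\Ic=\int_{-2}^2\chi\varrho^{2-2n}dt=\int_{-2}^2\chi A^{-\mu}dt .
\]
Note that $1<\mu<2$. In particular $\int_{-2}^2\chi^{1-\mu}dt<\infty$.

\smallskip
\noindent\textbf{Step 1: Choice of the points.} Let $\mathcal C$ be the set of $s\in(-2,2)$ such that $A(s)=a(s)\le\kappa^2\chi(s)$. For $s\in\mathcal C$ we have $\ell(x_0,s)<1/4$. On the interval $T_s=\{t:|t-s|<3^na(s)\}$ we have
\begin{equation}\label{comp}
\tfrac12\chi(s)\le\chi\le\tfrac32\chi(s),\qquad\tfrac12a(s)\le A\le\tfrac32a(s),
\end{equation}
and in particular $T_s\subset(-2,2)$. Choose a maximal family of points $t_i\in\mathcal C$ whose intervals $T_{t_i}$ are disjoint. It is finite, and possibly empty, because $a$ has a positive minimum. Set $\chi_i=\chi(t_i)$. We claim that
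\begin{equation}\label{IS}
\Ic\le C(1+\Sigma).
\end{equation}
The times with $A(t)>\frac12\kappa^2\chi(t)$ contribute at most $C\int\chi^{1-\mu}$ to $\Ic$. For any other $t$, choose $s$ with $A(t)=a(s)+\kappa|t-s|$. Since $A$ is $\kappa$-Lipschitz and $A\le a$, we have $A(s)=a(s)$. Also $|t-s|\le\chi(t)$, so $\chi(s)\ge\chi(t)/2$, and hence $s\in\mathcal C$. By maximality, $T_s$ meets some $T_{t_i}$. By \eqref{comp}, $a(t_i)\le3a(s)$ and $\chi(s)\le3\chi_i$, and thus $|s-t_i|\le Ca(s)$. It follows that
\[
\chi(t)A(t)^{-\mu}\le C\chi_i\big(a(t_i)+|t-t_i|\big)^{-\mu}.
\]
The integral of the right side over $\R$ is $C\chi_ia(t_i)^{1-\mu}=C\chi_i\ell_i^{2-n}$. Summing over $i$ proves \eqref{IS}.

\smallskip
\noindent\textbf{Step 2: The test function.} Fix $0\le\psi\in C_c^\infty(-1,1)$, positive on $[-\frac12,\frac12]$, such that $\Psi=\psi^{2n}$ has integral one. Then $|\Psi^{(k)}|\le C\Psi^{1/2}$ for $k\le n$. For $b\in\{\frac12,8\}$ put
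\[
\Psi_b(x,t)=\frac1{b\varrho(t)}\Psi\Big(\frac{x-x_0}{b\varrho(t)}\Big),\qquad\Psi_0(x)=\frac12\Psi\Big(\frac x2\Big),
\]
and let $M_b=\iint\chi\Psi_bu^2$ and $M_0=\iint\chi\Psi_0u^2$. We use \eqref{weak} with
\[
\Phi(x,t)=\chi(t)\int_{-\infty}^x\big(\Psi_b(y,t)-\Psi_0(y)\big)dy .
\]
This function has compact support in $Q_3$, and $|\Phi|\le1$. The time derivative of $\int_{-\infty}^x\Psi_b$ is $-(\varrho'/\varrho)(x-x_0)\Psi_b$, and $|\varrho'/\varrho|\le\varrho^{-n}$. Therefore
\[
|\Phi_t|+|P\Phi|\le C+C\chi\varrho^{1/2-n}\Psi_b^{1/2}.
\]
Since $\Psi_b$ is supported in $|x-x_0|\le b\varrho$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mass}
|M_b-M_0|\le C(M_b\Ic)^{1/2}+CN .
\end{equation}

\smallskip
\noindent\textbf{Step 3: Proof of \eqref{h1}.} On $Q_{3\ell_i}(z_i)$, \eqref{comp} gives $|x-x_0|\le3\cdot2^{1/n}\varrho\le4\varrho$, and hence $\chi\Psi_8\ge c\chi_i/\ell_i$. These cubes have disjoint time intervals, so $\Sigma'\le C(M_8+N^2)$. By \eqref{mass}, $M_8\le2M_0+C\Ic+CN$, and clearly $M_0\le CN^2$. With \eqref{IS} we obtain
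\[
\Lambda^2\Sigma\le\Sigma'\le C_*(1+N^2+\Sigma),
\]
where $C_*\ge1$ does not depend on $\Lambda$. We fix $\Lambda^2=2C_*$. Then the last term can be absorbed, and \eqref{h1} follows.

\smallskip
\noindent\textbf{Step 4: Proof of \eqref{h2} and \eqref{h3}.} For $|t|\le2$ let $J_t=\{s\in[-2,2]:|s-t|<2^{-n}A(t)\}$. Let $G(s)$ be either $u^2(x_0,s)$ or $\int\Psi_{1/2}u^2(x,s)\,dx$. Since $m((x_0,t),\varrho(t))\le\Lambda^2$, we have
\[
\int_{J_t}G(s)\,ds\le C\varrho(t)^{2-n}.
\]
For the first choice of $G$, this is Proposition \ref{bdd}(a) after the rescaling \eqref{scal} with $r=\varrho(t)/2$. For the second, it follows from the definition of $m$, because $\varrho(t)/2\le\varrho(s)\le2\varrho(t)$ on $J_t$.

On $J_t$ we have $\chi\le\chi(t)+A(t)$. Moreover $\int_{-2}^2A(t)^{-1}\one_{J_t}(s)\,dt\ge c$ for every $s\in[-2,2]$, since $A$ is $\kappa$-Lipschitz. By Fubini's theorem,
\[
\int\chi G\,ds\le C\int_{-2}^2(\chi+A)A^{-\mu}dt\le C(1+\Ic)\le C(1+\Sigma),
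\]
where we used $A^{1-\mu}\le\chi A^{-\mu}+\chi^{1-\mu}$. The first choice of $G$ gives \eqref{h2}. The second gives $M_{1/2}\le C(1+\Sigma)$. Then \eqref{mass} and \eqref{IS} give $M_0\le C(1+N+\Sigma)$, which implies \eqref{h3}.
\end{proof}

\subsection{Proof of Theorem \ref{local}}
If $N\le1$, then \eqref{U} follows from Proposition \ref{bdd}(a). If $N\ge1$, it follows from \eqref{h1} and \eqref{h2}.

To prove \eqref{L}, we may assume that $\|u\|_{L^2(Q_1)}^2>\delta N^2$, and it suffices to show that
\begin{equation}\label{goal}
N^2\le CN_E(Q_3)^2 .
\end{equation}
The constants may now depend on $\delta$ and $\theta$. By \eqref{h3}, there are $N_0\ge1$ and $c_0>0$ such that $N\ge N_0$ implies $\Sigma\ge2c_0N^2$ for every $x_0$. If $N\le N_0$, then \eqref{goal} follows from Proposition \ref{bdd}(b). So let $N\ge N_0$.

Call an index $i$ \emph{good} if $m(z_i,3\ell_i)\le\Lambda_1^2$. The other indices contribute at most $\Sigma'/\Lambda_1^2$ to $\Sigma$. By \eqref{h1}, we can fix $\Lambda_1$, independent of $u$ and $x_0$, such that
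\begin{equation}\label{good}
\sum_{i\text{ good}}\ell_i^{2-n}\ge c_0N^2 .
\end{equation}

Let $E'$ be the set of $x_0\in E$ such that $|E\cap(x_0-r,x_0+r)|\ge\theta r/8$ for all $r\in(0,1]$. Any compact subset of $E\setminus E'$ is covered by finitely many intervals in $(-2,2)$, overlapping at most twice, in which $E$ has density less than $\theta/16$. Its measure is thus at most $\theta/2$. Hence $|E'|\ge\theta/2$.

Let $x_0\in E'$ and let $i$ be good. After the rescaling \eqref{scal} with center $z_i$ and $r=\ell_i$, we have $1\le\Lambda=N(Q_1)\le N(Q_2)\le\Lambda_1$, and the image of $E$ meets $(-1,1)$ in measure at least $\theta/8$. Proposition \ref{bdd}(b) gives $N_E(Q_2)\ge c$ for the rescaled solution. In the original variables, this implies
\begin{equation}\label{each}
\ell_i^{2-n}\le C\ell_i^{-1}\|\one_Eu\|_{L^2(Q_{2\ell_i}(z_i))}^2+C\|f\|_{Y(Q_{2\ell_i}(z_i))}^2 .
\end{equation}
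For $z\in Q_{2\ell_i}(z_i)$ we have $m(z,\ell_i)\le\Lambda_1^2$ by \eqref{mono}. Lemma \ref{small} with $\eta=1$, together with \eqref{lip}, gives
\[
\rho\ell_i\le\ell(z)\le3\ell_i,\qquad\rho=\rho(\Lambda_1).
\]
We sum \eqref{each} over the good indices. The cubes have disjoint time intervals, so \eqref{good} yields
\[
N^2\le C\iint_{Q_2}\frac{\one_{\{|x-x_0|\le2\ell(x,t)/\rho\}}}{\ell(x,t)}\,\one_E(x)u^2(x,t)\,dx\,dt+C\|f\|_{Y(Q_3)}^2
\]
for every $x_0\in E'$. For fixed $(x,t)$, the integral of the quotient with respect to $x_0\in\R$ equals $4/\rho$. Integrating over $x_0\in E'$ proves \eqref{goal}. \qed

\section{Exponential stabilization: Damped and delayed systems}\label{s5}

\subsection{Non-homogeneous system}
Put $\|g\|_*^2=\sum_{k\in\mathbb Z}\big(\int_k^{k+1}|g|\,dx\big)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{star}
\|bg\|_*^2\le\|b\|_{\ul}\int_\R|b|g^2dx .
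\end{equation}

\begin{Proposition}\label{global}
Let $E$ be $(L,\theta)$-thick. Let $u$ be a solution of \eqref{forced} on $\R\times[S,T]$, with $f\in L^2(\R\times(S,T))$, and put
\[
\Zc=\|u(S)\|_2^2+\|u(T)\|_2^2+\int_S^T\big(\|\one_Eu\|_2^2+\|f\|_*^2\big)dt .
\]
There is $C_0=C_0(P,L,\theta)$ such that, for every nonnegative $b\in L^\infty(\R)$,
\begin{equation}\label{G1}
\int_S^T\!\!\int_\R bu^2\,dx\,dt\le C_0\|b\|_{\ul}\,\Zc .
\end{equation}
If $b$ has compact support, then for every $\epsilon>0$ there is $C_\epsilon$, independent of $u,f,S,T$, such that
\begin{equation}\label{G2}
\int_S^T\!\!\int_\R bu^2\,dx\,dt\le\epsilon\Zc+C_\epsilon(1+T-S).
\end{equation}
\end{Proposition}

\begin{proof}
Extend $f$ by zero, and extend $u$ to a global solution by Proposition \ref{wp}. Then $\|u(t)\|_2$ is constant for $t\le S$ and for $t\ge T$. By smooth approximation, the rescaled forms of \eqref{U} (for a.e. $x$) and of \eqref{L} hold for $u$.

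Apply \eqref{L}, with $\delta=\frac12\,3^{-n-1}$, to the cubes $Q_r(z_0)\subset Q_{3r}(z_0)$ with $r=L/2$. Integrate over the centers $z_0\in\R\times(S-r^n,T+r^n)$. Since $|Q_{3r}|=3^{n+1}|Q_r|$, we obtain $\int_S^T\|u\|_2^2\le\frac12\int_S^T\|u\|_2^2+C\Zc$. Hence
\begin{equation}\label{G0}
\int_{S-1}^{T+1}\|u\|_2^2\,dt\le C\Zc .
\end{equation}
Next, rescale \eqref{U} with $0<r\le1/6$ and integrate over the time coordinate of the center. For a.e. $x$ this gives
\begin{equation}\label{trace}
\int_S^Tu^2(x,t)\,dt\le C\int_{S-1}^{T+1}\bigg(\frac1r\int_{|y-x|<1}u^2dy+r^{2n-2}\Big(\int_{|y-x|<1}|f|\,dy\Big)^2\bigg)dt,
\end{equation}
with $C$ independent of $r$. Take $r=1/6$, multiply by $b(x)$ and integrate. With \eqref{G0}, this proves \eqref{G1}.

Now let $b$ have compact support. Choose $r$ so small that the term with $f$ in \eqref{trace} contributes at most $\epsilon\Zc/2$. Let $I$ be a bounded interval containing the $1$-neighborhood of $\operatorname{supp}b$. Given $\epsilon'>0$, take $\Phi\in C_c^\infty(\R)$ with $\Phi'=1$ on $I$ and $\Phi'\ge-\epsilon'$ on $\R$. The equation gives
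\[
\frac12\int\Phi'u^2dx=\frac d{dt}\int\Phi u\,dx-\int(uP\Phi+f\Phi)\,dx .
\]
The right side is linear in $(u,f)$. Integrating in time and using \eqref{G0}, we find
\[
\int_{S-1}^{T+1}\!\!\int_Iu^2\,dx\,dt\le C\epsilon'\Zc+C_\Phi(1+T-S)^{1/2}\Zc^{1/2}.
\]
We insert this in \eqref{trace}, take $\epsilon'$ small and use Young's inequality. This proves \eqref{G2}.
\end{proof}

\subsection{Indefinite damping case}

\begin{proof}[Proof of Theorem \ref{main}]
We may replace $\beta$ by the smaller function $(\gamma_0\one_E-\lambda_0+|\lambda|)_+$. Put
\[
a=\lambda_0-|\lambda|+\beta\ge\gamma_0\one_E,\qquad v(x,t)=u(x,t)+\operatorname{sgn}\lambda(x)\,u(x,t-\tau).
\]
Then $a$ and $\beta$ are bounded, and $\|a\|_{\ul},\|\beta\|_{\ul}\le2K+\gamma_0$. The function $u$ solves \eqref{forced} with $f=-au+\beta u-|\lambda|v$. For $0\le S<T$, let
\[
\Dc=\int_S^T\!\!\int_\R\Big(au^2+\frac12|\lambda|v^2\Big)dx\,dt,\qquad\Bc=\int_S^T\!\!\int_\R\beta u^2\,dx\,dt .
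\]
From \eqref{en} we get
\begin{equation}\label{bal}
\En(T)+\Dc=\En(S)+\Bc .
\end{equation}
By \eqref{star}, $\Zc\le C(\En(S)+\En(T)+\Dc+\Bc)$. Hence, by \eqref{bal},
\begin{equation}\label{ZB}
\Zc\le C_1\big(\En(S)+\Bc\big),\qquad C_1=C_1(\gamma_0,K).
\end{equation}

Set $\varepsilon_0=1/(4C_0C_1)$. In case (i), \eqref{G1} gives $\Bc\le\Zc/(4C_1)$. In case (ii), write $\beta=\beta_1+\beta_2$ with nonnegative terms, where $\|\beta_1\|_{\ul}\le\varepsilon_0$ and $\beta_2$ has compact support. Apply \eqref{G1} to $\beta_1$, and \eqref{G2} with $\epsilon=1/(4C_1)$ to $\beta_2$. In both cases \eqref{ZB} yields
\[
\Bc\le\En(S)+F,\qquad F=R_0(1+T-S),
\]
where $R_0$ is independent of $u,S,T$, and $R_0=0$ in case (i). Consequently,
\begin{equation}\label{qm}
\En(T)\le2\En(S)+F,\qquad\Zc\le2C_1\big(\En(S)+F\big).
\end{equation}
Using \eqref{G1} with $b=1$ and with $b=|\lambda|$, we obtain
\[
\int_S^T\En\,dt\le\frac12\int_S^T\|u\|_2^2\,dt+\frac\tau2\int_{S-\tau}^T\int_\R|\lambda|u^2\,dx\,dt\le C_2(1+\tau)\big(\En(S)+F\big),
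\]
with $C_2=C_2(P,L,\theta,\gamma_0,K)$.

Now take $T=S+T_0$, where $T_0=4C_2(1+\tau)$, so that $F=R_0(1+T_0)$. By \eqref{qm}, $\En(T)\le2\En(t)+F$ for every $t\in[S,T]$. Averaging over $t$ gives
\[
\En(S+T_0)\le\tfrac12\En(S)+\tfrac32F .
\]
By iteration, $\En(kT_0)\le2^{-k}\En(0)+3F$. Using \eqref{qm} once more, we conclude that
\[
\En(t)\le4\cdot2^{-t/T_0}\En(0)+7F,\qquad t\ge0 .
\]
This is the assertion, with $\nu=(\log2)/(4C_2)$ and $R=7F$.
\end{proof}

\subsection{Dissipative case}

\begin{proof}[Proof of Theorem \ref{iff}]
Let $a=\lambda_0-|\lambda|\ge0$. If the infimum in (c) equals $c>0$, then the set $E=\{a\ge c/(2L)\}$ meets every interval of length $L$ in measure at least $c/(2\|a\|_\infty)$. So (a) follows from Theorem \ref{main}(i) with $\beta=0$. Clearly (a) implies (b).

Suppose that (c) fails. Then for each $k\ge1$ there is $x_k$ with $\int_{x_k-k}^{x_k+k}a\le1$. Write $\lambda=\varsigma|\lambda|$ with a constant $\varsigma=\pm1$, and choose $\xi\ne0$ such that $\cos(\tau p(\xi))=-\varsigma$. Fix $\epsilon>0$ and a real $\psi\in C_c^\infty(-1,1)$ with $\|\psi\|_2=1$. Put
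\[
V_k(x,t)=\epsilon k^{-1/2}\psi\Big(\frac{x-x_k}k\Big)\cos\big(\xi x-p(\xi)t\big).
\]
Then $\lambda V_k(x,t-\tau)=-|\lambda|V_k(x,t)$. So $V_k$ solves the equation in \eqref{sys} up to the error
\[
F_k=(\partial_t+P)V_k+V_k\partial_xV_k+aV_k,\qquad\sup_t\|F_k(t)\|_2\le Ck^{-1/2}.
\]
Let $u_k$ be the solution of \eqref{sys} with history $V_k$, and let $\En_k$ be its energy. The difference $w=u_k-V_k$ vanishes on $[-\tau,0]$. By \eqref{en} and the equation,
\[
\frac12\frac d{dt}\|w\|_2^2=-\int\Big(\tfrac12w\,\partial_xV_k+\lambda_0w+\lambda w(x,t-\tau)+F_k\Big)w\,dx .
\]
By Gronwall's lemma, $\|w(T)\|_2\to0$ as $k\to\infty$ for each fixed $T$. Since $\|V_k(T)\|_2^2\to\epsilon^2/2$, we get
\[
\liminf_{k\to\infty}\En_k(T)\ge\frac{\epsilon^2}4,\qquad\text{while}\qquad\En_k(0)\le\frac{\epsilon^2}2\big(1+\tau\|\lambda\|_\infty\big).
\]
For $\epsilon$ small and $T$ large, this contradicts (b).
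\end{proof}

\section{Concluding remarks}\label{s6}

\subsection{The size of the indefinite part}
The constant $R$ in Theorem \ref{main}(ii) cannot be taken to be zero in general. The equation $U'''+UU'+U=0$ has a hyperbolic equilibrium at the origin, with exponents $-1$ and $e^{\pm i\pi/3}$. Its unstable and stable manifolds give exponentially decaying solutions on $(-\infty,0]$ and on $[1,\infty)$, which we may choose positive at $0$ and at $1$. Join them smoothly by a function that is positive on $[0,1]$. Put $\lambda_0=-(U'''+UU')/U$ on $[0,1]$ and $\lambda_0=1$ elsewhere. Then $U$ is a nonzero steady state of \eqref{sys} with $P=\partial_x^3$ and $\lambda=0$, and \eqref{hyp} holds with a compactly supported $\beta$.

\subsection{The nonlinearity}
We have treated only the nonlinearity $uu_x$, whereas \cite{CGK} allows higher powers in the viscous case. Theorem \ref{local} is false for the focusing modified KdV equation $u_t+u_{xxx}+u^2u_x=0$. That equation has a standing breather $B$, periodic in time and exponentially localized in space (see \cite{MP}). For the solutions $u=kB(kx,k^3t)$, the left side of \eqref{U} is of order $k^2$ and the right side is of order $k$. These solutions also violate \eqref{L} for small $\delta$, when $E$ stays away from the origin. We do not know whether Theorem \ref{main} holds for $u^qu_x$ with odd $q\ge3$, where the flux is again nonnegative.

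\end{document}
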